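# Asymptotically exact KWIK-bounds for object-oriented transition dynamics

Claude

*Autonomous unpublished manuscript*

**Keywords:** Reinforcement learning; Object-oriented representations; KWIK learning; Decision trees

## Abstract

Object-oriented representations let a Reinforcement Learning (RL) agent learn one dynamics model and reuse it in every task of a domain. In the deictic formalism of Marom and Rosman, the model for an action and an attribute is a decision tree over $D$ predicates with effects at its leaves. The cost of learning is the number of times the agent answers "I don't know". The existing guarantee requires invertible effects, and it handles effects that occur at several leaves by memorization, at a cost exponential in $D$. In this paper we determine the optimal cost, up to lower-order terms, for every fixed collection of hypothesized effect groups, invertible or not. It equals $\tau\binom{D}{w}+O(D^{w-1})$, where $w$ and $\tau$ are explicit combinatorial parameters of the groups. We also give an efficient algorithm that always attains the exponent $w$. For invertible groups it pays at most $\sum_{j\le M}\binom Dj$ for an effect allowed at $M$ leaves, however many groups contain that effect. Finally, we find the exact worst-case leading constants and the order of growth in the number of groups.

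## 1. Introduction

An agent that faces many related tasks should not have to rediscover in each of them how its environment works. Model-based RL can avoid this if the learned model is expressed in terms that all the tasks share. The KWIK (knows what it knows) framework [4] measures the cost of acquiring such a model. A KWIK learner must either predict correctly or return $\perp$, and it is charged for every $\perp$.

Object-oriented Markov Decision Processes (OO-MDPs) provide such shared terms. Diuk, Cohen and Littman [2] describe dynamics by propositions over object classes and learn them with the *DOORMAX* algorithm. Marom and Rosman [1,3] replace propositions with deictic predicates and introduce $DOORMAX_D$. Their main theorem [1, Theorem 1] gives the KWIK-bound

$$N\big(K_0M+K_1(D+1)+1\big)+N-1. \tag{1}$$

Here there are $D$ predicates and $N$ hypothesized groups of effects. Each group has at most $K_1$ *conjunctive* effects, which may occur at one leaf of the tree, and at most $K_0$ *disjunctive* effects, which may occur at $M$ leaves.

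Although $M$ is defined as a number of leaves, the proof of (1) uses it as a number of memorized truth assignments. Marom and Rosman accordingly observe that a valid $M$ is exponential in $D$, and they pose the efficient learning of disjunctions as a problem for future work. They also assume invertibility, which prevents a single tree from mixing effects such as "add 1" and "set to 0".

We address both restrictions. Our contributions are: 1) a proof that no learner satisfies (1) in general when $M$ counts leaves; 2) an algorithm, $DOORMAX_S$, whose KWIK-bound for invertible groups under the leaf count is at most $N\big(K_0\sum_{j\le M}\binom Dj+K_1(D+1)\big)$; 3) our main result, an asymptotically exact formula for the optimal KWIK-bound of every collection of effect groups, with no invertibility assumption; 4) the exact worst-case leading constant for all $N,K_0,K_1,M$, and the worst-case order when $N$ grows with $D$.

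Section 2 reviews earlier work. Section 3 sets up the learning problem and the generalization rule that replaces memorization, and section 4 gives the algorithm. Section 5 states our theorems, which are proved in the appendices. Section 6 works through examples, section 7 lists open questions, and section 8 concludes.

## 2. Background

### 2.1. Efficient learning

In each round of the deterministic KWIK protocol an adversary presents an input, and the learner returns a prediction or $\perp$. After a $\perp$ the learner observes the true output.

**Definition 1.** A learner has KWIK-bound $b$ for a class of hypotheses if, for every true hypothesis in the class and every input sequence, it never predicts wrongly and returns $\perp$ at most $b$ times.

We use two methods of Li, Littman, Walsh and Strehl [4]. The *enumeration learner* keeps all hypotheses consistent with its observations and predicts when they agree. The learner for linear functions predicts when the input lies in the span of earlier inputs. The same work shows that unrestricted conjunctions require exponentially many $\perp$ answers. The input sequences that force $\perp$ answers are those that define the combinatorial eluder dimension [5,6].

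### 2.2. Deictic OO-MDPs

A state of a Deictic OO-MDP [1] consists of objects with attributes. Fix an action and an attribute with domain $V$. For a given object and state, the hypothesized predicates evaluate to a vector $x\in\{0,1\}^D$ and the attribute has a value $v\in V$. A binary tree $h$ maps $x$ to an *effect* $h(x):V\to V$, and the next value is $h(x)(v)$. The same tree serves all objects of the class in all tasks. A KWIK-bound for the tree therefore covers the agent's whole lifetime across tasks.

### 2.3. Conditions of bounded size

Polynomial bounds for trees of constant size follow from general principles. With $s=K_0M+K_1$ leaves and $s$ fixed, enumeration gives $O(ND^{s-1})$, an exponent that grows with the number of effects. Walsh, Szita, Diuk and Littman [7] note that conditions of constant size are KWIK-learnable. They also study effects that cannot be told apart in some states, with the aim of learning their probabilities. Mordoch, Scala, Stern and Juba [8] prove matching orders of sample complexity for safely learning conditional effects with bounded antecedents from random trajectories. Like theirs, our lower bounds use inputs with few true predicates.

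Our upper bounds borrow several ideas. Pitt and Valiant [9] rewrite a disjunction of $k$ terms using clauses of length $k$. Generalizing from positive examples by taking a closure is studied by Helmbold, Sloan and Warmuth [10]. Our closure is the finite-degree closure of Nie and Wang [11]; see [12] for its connection with shattered sets. The chains of section 5 are reminiscent of Grundy covering sequences [13].

## 3. Disjunctive and non-invertible effects

### 3.1. Formalism

Write $\Phi(D,k)=\sum_{j=0}^k\binom Dj$. Thus $\Phi(D,1)=D+1$, and $\Phi(D,k)=2^D$ for $k\ge D$.

**Definition 2.** An *effect group* $g$ is a finite nonempty set $E_g$ of effects, each with an integer *budget* $m_g(e)\ge1$. The set $Tree(g)$ contains the full binary trees with predicates at internal nodes and effects of $E_g$ at leaves, in which each $e$ labels at most $m_g(e)$ leaves.

The groups of [1] have budgets $1$ and $M$. We may assume that no predicate is tested twice on a path, since deleting a repeated test adds no leaves.

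A *hypothesis space* $\mathcal G$ is a collection of $N$ groups. The true tree $h^*$ belongs to $Tree(g^*)$ for some $g^*\in\mathcal G$. Inputs are arbitrary pairs $(x,v)$, and the output is $h^*(x)(v)$. We write $\kappa(\mathcal G,D)$ for the least KWIK-bound of any learner, and set $E=\bigcup_gE_g$ and $R=|E|$.

**Definition 3.** An effect $e$ *explains* the transition $\theta=(v,v')$ if $e(v)=v'$. The *type* $B(\theta)$ is the set of effects in $E$ that explain $\theta$, and $B_g(\theta)=B(\theta)\cap E_g$. A group $g$ explains $\theta$ if $B_g(\theta)\neq\emptyset$. It is *invertible* if $|B_g(\theta)|\le1$ for all $\theta$.

**Definition 4.** A *cell* of $g$ is a set $B=B_g(\theta)$ that is neither empty nor all of $E_g$. Its *width* is $w_g(B)=\sum_{e\in B}m_g(e)$.

A cell is what one informative transition reveals about the effect that occurred. The cells of an invertible group are singletons.

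### 3.2. Limitations of the existing bound

Call a sequence of inputs *elusive* for $h^*$ if, for each of its inputs, some hypothesized tree gives the same output as $h^*$ on all earlier inputs and a different output on this one. We call that tree the *alternative* for the input. The following argument is standard.

**Lemma 1.** *An elusive sequence of length $n$ implies $\kappa\ge n$. A randomized learner that may fail with probability $\delta<1/2$ needs a bound of at least $n(1-2\delta)/(1-\delta)$.*

*Proof.* The answer in round $t$ has the same distribution under $h^*$ and under the alternative for that round. Under $h^*$ it is therefore a correct prediction with probability at most $\delta$. If the bound is $b$, the expected number of correct predictions is at least $(1-\delta)(n-b)$ and at most $\delta n$. Rearranging gives the second claim, and $\delta=0$ gives the first. □

**Proposition 1.** *Let $V=\{0,1\}$, and let $\mathcal G$ have one group, consisting of "keep" with budget $M$ and "flip" with budget $1$. Then $\kappa(\mathcal G,D)\ge\Phi(D,M)$.*

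*Proof.* Let $h^*$ be the single leaf "keep". With $v=0$, present all $x$ with at most $M$ ones, in nondecreasing order of their number of ones. The alternative for $x$ tests the predicates in the support of $x$ one after another. It has "keep" on every $0$-branch and "flip" at the end. No earlier support contains the support of $x$, so the sequence is elusive. □

These are the Boolean effects used in [1]. For $D=4$ and $M=2$ every learner needs a bound of at least $11$, while (1) equals $8$. For $M=D$ the two values are $2^D$ and $2D+2$. Hence $M$ in (1) must be read as a number of complete assignments.

### 3.3. Learning

Let $\phi_k(x)=\big(\prod_{i\in S}x_i\big)_{|S|\le k}\in\mathbb R^{\Phi(D,k)}$. For $X\subseteq\{0,1\}^D$ define

$$cl_k(X)=\{x\in\{0,1\}^D:\phi_k(x)\in\operatorname{span}\phi_k(X)\}.$$

Equivalently, $x\in cl_k(X)$ if every real polynomial of degree at most $k$ that vanishes on $X$ also vanishes at $x$. In particular $cl_k(\emptyset)=\emptyset$. In any sequence of points, at most $\Phi(D,k)$ lie outside the $k$-closure of their predecessors.

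**Lemma 2.** *Let $h\in Tree(g)$ and let $B$ be a cell of $g$. If $h(y)\in B$ for all $y\in X$, then $h(x)\in B$ for all $x\in cl_{w_g(B)}(X)$.*

*Proof.* Suppose $h(x)\notin B$. For each leaf labelled from $B$, mark the node where the path to that leaf leaves the path of $x$. Let $S$ be the set of predicates at marked nodes, so that $|S|\le w_g(B)$. A point that agrees with $x$ on $S$ cannot reach a leaf labelled from $B$. The indicator of agreement with $x$ on $S$ is thus a polynomial of degree $|S|$ that vanishes on $X$ but not at $x$. □

## 4. The $DOORMAX_S$ algorithm

The algorithm, whose subscript stands for "span", keeps a set of *live* groups, initially $\mathcal G$. For each cell $B$ of each group $g$ it keeps a store $X_{g,B}$, initially empty and created when first needed.

A group $g$ *certifies* $(x,v,v')$ if, with $B=B_g(v,v')$, either $B=E_g$, or $B$ is a cell and $x\in cl_{w_g(B)}(X_{g,B})$.

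**Algorithm 1:** *Predict*$(x,v)$.

```
1  foreach v' in {e(v) : e in E} do
2      if every live group certifies (x, v, v') then return v'
3  return ⊥
```

**Algorithm 2:** *Update*$(x,v,v')$, called after each $\perp$.

```
1  foreach live group g that does not certify (x, v, v') do
2      B ← B_g(v, v')
3      if B is empty then remove g from the live groups
4      else add x to X_{g,B}
```

These procedures take the place of *Predict1* and *UpdateTree1* in [1]. Planning and reward learning are unchanged.

## 5. Theory

We first bound the cost of the algorithm. The proof is in Appendix B.

**Theorem 1** *(KWIK-bound under $DOORMAX_S$).*

*(a) For every hypothesis space, $DOORMAX_S$ has KWIK-bound*

$$N-1+\sum_{g\in\mathcal G}\ \sum_{B\text{ a cell of }g}\Phi\big(D,w_g(B)\big).$$

*(b) If all groups are invertible, it has KWIK-bound $\sum_{e\in E}\Phi(D,m(e))$, where $m(e)$ is the largest budget of $e$ in any group. In the setting of [1], with $M$ counting leaves, this is at most*

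$$N\big(K_0\Phi(D,M)+K_1(D+1)\big).$$

*(c) Given the values $e(v)$, each round takes time polynomial in $D$, $\sum_g|E_g|$ and the number of earlier $\perp$ answers. The polynomial does not depend on the budgets.*

In (b), an effect shared by several groups is paid for once. Nothing is lost relative to memorization either. Suppose the groups are invertible and each true disjunctive effect is known to occur on at most $M'$ assignments. We may then discard, as [1] does, any group whose store for a disjunctive effect would exceed $M'$ points. The count behind (a) gives $N\big(K_0\min\{M',\Phi(D,M)\}+K_1(D+1)\big)+N-1$, which is below (1) evaluated at $M'$.

We now turn to the optimal bound. Assume that some group has at least two effects, since otherwise $\kappa\le N-1$. Then cells exist. Let $w$ be the largest width of any cell of any group.

**Definition 5.** A *chain* is a sequence $(\theta_1,g_1),\dots,(\theta_n,g_n)$ of transitions and groups with the following properties.

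- **(C1)** Some one group of $\mathcal G$ explains all the $\theta_j$.
- **(C2)** Each $B_j=B_{g_j}(\theta_j)$ is a cell of $g_j$ of width $w$.
- **(C3)** For each $j$ there is $z_j\in E_{g_j}\setminus B_j$ such that every $\theta_i$ with $i<j$ is explained either by all effects of $g_j$ or by some effect in

$$A_j=\begin{cases}E_{g_j}\setminus B_j&\text{if }m_{g_j}(z_j)\ge2,\\ E_{g_j}\setminus(B_j\cup\{z_j\})&\text{if }m_{g_j}(z_j)=1.\end{cases}$$

We write $\tau$ for the greatest length of a chain.

Condition (C3) says that $g_j$ can account for the earlier transitions while reserving the whole budget of $B_j$ and one further leaf. It forces the pairs $(g_j,B_j)$ to be distinct, so $\tau$ is finite. Any widest cell gives a chain of length one. Both $w$ and $\tau$ are determined by the groups, budgets and types, and neither depends on $D$.

**Theorem 2** *(Optimal KWIK-bound). Let $Q\le2^R$ be the number of nonempty types. For all $D\ge R$,*

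$$\tau\,\Phi(D-R,w)\ \le\ \kappa(\mathcal G,D)\ \le\ \tau\binom Dw+Q\,\Phi(D,w-1)+N-1.$$

*Consequently, for every fixed $\mathcal G$,*

$$\kappa(\mathcal G,D)=\tau\binom Dw+O(D^{w-1}).$$

The proof is in Appendix C. Its main step shows that, apart from $O(D^{w-1})$ exceptions, each $\perp$ supplies the last unseen pattern on some set of $w$ predicates. The $\perp$ answers attached to any one such set form a chain.

The upper bound in Theorem 2 is attained by enumeration, which takes time polynomial in $D$ for fixed $\mathcal G$. By Theorem 1(a), $DOORMAX_S$ always attains the optimal exponent. It also attains the optimal constant when $N=1$ and every widest cell omits some effect of budget at least two. Indeed, distinct widest cells do not contain one another, so in that case they form a chain in any order.

Our last result is stated in the parameters of (1) and proved in Appendix D. Fix $M\ge2$ and $K_0,K_1$ with $K=K_0+K_1\ge2$. Consider all hypothesis spaces, over any domain $V$, of at most $N$ invertible groups. Each group consists of at most $K_0$ effects of budget $M$ and at most $K_1$ effects of budget $1$. Let $W(D,N)$ be the largest value of $\kappa$ among these spaces. Put $s=K_0M+K_1$, and let $\mu=M$ if $K_0\ge1$ and $\mu=1$ otherwise.

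**Theorem 3** *(Worst case over effect groups).*

*(a) For fixed $N$, we have $W(D,N)=c\binom D\mu+O(D^{\mu-1})$, where*

$$c=\begin{cases}NK_0&\text{if }K_0,K_1\ge1\text{ and }K\ge3,\\ N(K_0-1)+1&\text{if }K_1=0,\\ N(K_1-2)+1&\text{if }K_0=0,\\ 1&\text{if }K_0=K_1=1.\end{cases}$$

*(b) Uniformly in $D,N\ge1$, with constants depending only on $K_0,K_1,M$,*

$$W(D,N)=\Theta\big(\min\{ND^{\mu},\,D^{s-1}\}+N\big).$$

In the first case of (a), Theorem 1(b) is optimal including its leading constant. By (b), the worst-case cost is proportional to $N$ until $N$ reaches order $D^{s-1-\mu}$. It then stays at order $D^{s-1}$ until $N$ itself is that large.

## 6. Examples

### 6.1. Sokoban domain

Consider the action *East* and the person's horizontal position [1, Table 3]. First test for an adjacent wall, and then for an adjacent box. If there is a box, test for a wall and for a second box behind it. This tree has three "stay" leaves and two "move east" leaves.

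Give "stay", "move east" and "move west" the budgets $3$, $2$ and $1$. With $D=40$ hypothesized predicates, Theorem 1(b) gives $10701+821+41=11563$. The guarantee from memorization exceeds $2^{40}$.

### 6.2. Mixing shifts and assignments

Let $V=\mathbb Z$. Take the shifts $v\mapsto v+i$ for $0\le i<p$ and the assignments $v\mapsto k$ for $0\le k<q$, where $p,q\ge2$. Give all of them budget $M\ge2$. A transition is explained by at most one effect of each kind, and the pair $(i,k)$ explains the transition $(k-i,k)$.

If shifts and assignments form separate groups, then $w=M$ and $\tau=p+q-1$. A chain is given by the pairs $(0,0),\dots,(p-1,0)$ with the shift group, followed by $(0,1),\dots,(0,q-1)$ with the assignment group. No chain is longer, because its first transition rules out at least one cell of each group for all later steps.

If they form one group, so that a tree may use both kinds, the widest cells are the $pq$ pairs. Then $w=2M$ and $\tau=pq$. Allowing mixed trees thus raises the optimal bound from $(p+q-1+o(1))\binom DM$ to $(pq+o(1))\binom D{2M}$.

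## 7. Future research

We do not know whether the constant $\tau$ can always be attained with the running time of Theorem 1(c). Theorem 2 also leaves a gap when the budgets or the number of effects are large relative to $D$.

Our lower bounds allow every combination of predicate values. A particular domain may rule out many combinations and so be easier to learn. A formula that reflects such constraints would be useful. Stochastic transitions are outside the scope of this paper.

## 8. Conclusion

We have determined the leading term of the optimal KWIK-bound for deterministic deictic transition dynamics, for any fixed effect groups. Its exponent is the largest total leaf budget of the effects that an informative transition leaves possible. Its coefficient is the length of a longest chain. A span test attains the optimal exponent efficiently, without memorizing every assignment and without assuming invertibility.

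## Appendix A. Assumptions

**Assumption 1.** *Transitions are deterministic, and the predicates and attribute values are observed.*

**Assumption 2.** *The groups and their budgets are given, and some group contains the true tree.*

**Assumption 3** *(lower bounds only). Any pair $(x,v)$ may be presented.* This holds, for example, if the predicates read $D$ further Boolean attributes of the object and tasks may start in arbitrary states.

## Appendix B. Proof of Theorem 1

**(a)** The true group explains every observed transition, so it stays live. Every $y\in X_{g^*,B}$ satisfies $h^*(y)\in B$. If $g^*$ certifies $(x,v,v')$, then $h^*(x)\in B_{g^*}(v,v')$, either trivially or by Lemma 2. So every prediction is correct.

In a $\perp$ round, some live group fails to certify the true value. *Update* then removes that group or adds a point to one of its stores. At most $N-1$ groups are removed. The points of a store $X_{g,B}$ have linearly independent images under $\phi_{w_g(B)}$, so there are at most $\Phi(D,w_g(B))$ of them.

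**(b)** Let $\Omega$ be the set of pairs $(x,\theta)$ such that $g^*$ explains $\theta$. Let $\chi_e(\theta)$ be $1$ if $e$ explains $\theta$ and $0$ otherwise. Let $U$ be the space of functions on $\Omega$ spanned by the products $\chi_e(\theta)p(x)$ with $e\in E$ and $\deg p\le m(e)$. Then $\dim U\le\sum_e\Phi(D,m(e))$. By invertibility $\sum_{e\in E_{g^*}}\chi_e=1$ on $\Omega$, so $U$ contains the constants.

Let $(x_t,\theta_t)$ be the observation in the $t$-th $\perp$ round, and let $g$ be a live group that fails to certify it. We construct $F_t\in U$ that is nonzero on this observation and zero on all earlier ones.

- Suppose $B_g(\theta_t)=\emptyset$. Take $F_t=1-\sum_{e\in E_g}\chi_e$. Since $g$ is live and invertible, exactly one of its effects explains each earlier transition, so $F_t$ has the required values.
- Otherwise $B_g(\theta_t)=\{e\}$ is a cell, and some polynomial $p$ of degree at most $m_g(e)$ vanishes on $X_{g,\{e\}}$ but not at $x_t$. Take $F_t=\chi_ep$. Every earlier $x_i$ with $\chi_e(\theta_i)=1$ lies in the closure of that store, so $p(x_i)=0$.

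The matrix of values $F_t(x_i,\theta_i)$ is triangular with nonzero diagonal. The $F_t$ are therefore linearly independent, and there are at most $\dim U$ of them.

**(c)** We have $\langle\phi_k(x),\phi_k(y)\rangle=\Phi\big(\sum_ix_iy_i,\,k\big)\le2^D$. Stored feature vectors are independent. Hence $x\in cl_k(X)$ exactly when the Gram determinant of the stored vectors together with $\phi_k(x)$ is zero. This integer determinant is computable in time polynomial in $|X|$ and $D$ [14]. A round needs at most $N(R+1)$ such tests. □

## Appendix C. Proof of Theorem 2

### C.1. Lower bound

Fix a chain of length $\tau$, with $\theta_j=(v_j,v_j')$. Name $R$ of the predicates $a_e$, for $e\in E$, and call the vector of the other $D-R$ predicates $u$.

The inputs come in $\tau$ phases. In phase $j$ the attribute value is $v_j$, and $a_e=1$ exactly when $e$ explains $\theta_j$. The vector $u$ runs through all vectors with at most $w$ ones, in nondecreasing order of their number of ones.

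Let $g^*$ be a group given by (C1). The true tree tests $a_e$ for all but one of the effects $e\in E_{g^*}$ in turn. It has the leaf $e$ on each $1$-branch and the remaining effect at the end. It uses each effect once, and it outputs $v_j'$ throughout phase $j$.

Consider an input of phase $j$ whose vector $u$ has support $S$. Its alternative is the following tree over $E_{g_j}$.

1. Test $a_e$ for each $e\in A_j$ in turn, with the leaf $e$ on the $1$-branch.
2. Then test $u_i$ for each $i\in S$ in turn, with a leaf from $B_j$ on the $0$-branch. The budgets of $B_j$ suffice because $|S|\le w$.
3. End with the leaf $z_j$.

Effects outside $B_j$ are used at most once, except that $z_j$ is used twice if $z_j\in A_j$. In that case its budget is at least two. So the tree lies in $Tree(g_j)$.

Take an input from a phase $i<j$. If all effects of $g_j$ explain $\theta_i$, the output is $v_i'$. Otherwise, by (C3), the input exits in step 1 at an effect that explains $\theta_i$, and the output is again $v_i'$.

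Inputs of phase $j$ pass step 1, since $A_j\cap B_j=\emptyset$. An earlier input of this phase has a support that does not contain $S$. It exits in step 2 with output $v_j'$. The current input reaches $z_j$, and $z_j(v_j)\ne v_j'$.

The sequence is therefore elusive. It has length $\tau\Phi(D-R,w)$, and Lemma 1 applies.

### C.2. Upper bound

Run the enumeration learner and consider only its $\perp$ rounds. Let $(x_t,\theta_t)$ be the observation in round $t$. There are a group $g_t$ and a tree $h_t\in Tree(g_t)$ that fits all earlier observations but not this one. Put $B_t=B_{g_t}(\theta_t)$ and $z_t=h_t(x_t)$, so that $z_t\notin B_t$. Let $X_t$ be the set of earlier points $x_i$ with $B(\theta_i)=B(\theta_t)$.

**Step 1: exceptional rounds.** If $B_t=\emptyset$, all remaining trees of $g_t$ are eliminated. This happens at most $N-1$ times. For each type, at most $\Phi(D,w-1)$ rounds have $x_t\notin cl_{w-1}(X_t)$. Call all other rounds *regular*. It suffices to show that there are at most $\tau\binom Dw$ regular rounds.

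**Step 2: the tree in a regular round.** In a regular round $B_t$ is a cell. As in Lemma 2, mark the nodes where the paths to leaves of $h_t$ labelled from $B_t$ leave the path of $x_t$. Let $S_t$ be the set of predicates at marked nodes. Then

$$y\text{ agrees with }x_t\text{ on }S_t\ \Longrightarrow\ h_t(y)\notin B_t. \tag{2}$$

Every $y\in X_t$ has $h_t(y)\in B_t$. So the indicator $P$ of agreement with $x_t$ on $S_t$ vanishes on $X_t$ and equals $1$ at $x_t$. Since $x_t\in cl_{w-1}(X_t)$, its degree $|S_t|$ is at least $w$. Thus

$$w\le|S_t|\le\#\{\text{leaves of }h_t\text{ labelled from }B_t\}\le w_{g_t}(B_t)\le w,$$

and equality holds throughout. This has three consequences:

- $B_t$ has width $w$;
- exactly one leaf labelled from $B_t$ branches off at each marked node;
- every effect of $B_t$ labels at least one of these $w$ leaves.

**Step 3: all patterns on $S_t$ occur.** We claim that $X_t\cup\{x_t\}$ realizes all $2^w$ patterns on $S_t$. Suppose that some pattern is missing, and let $P'$ be its indicator. In both $P$ and $P'$, the only monomial of degree $w$ is the product of the predicates in $S_t$, and its coefficient is $\pm1$. So one of $P+P'$ and $P-P'$ has degree at most $w-1$. It vanishes on $X_t$ and equals $1$ at $x_t$, contradicting regularity.

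**Step 4: regular rounds with the same set form a chain.** Fix a set $S$ of $w$ predicates, and list the pairs $(\theta_t,g_t)$ of the regular rounds with $S_t=S$ in order of time. The true group gives (C1), and Step 2 gives (C2).

For (C3), define $A_t$ from $z_t$ as in Definition 5. Let $i<t$ be two rounds in the list, and suppose that no effect of $A_t$ explains $\theta_i$. We must show that every effect of $g_t$ does.

Put $Y=X_i\cup\{x_i\}$. Each point of $Y$ was observed before round $t$ with a transition of type $B(\theta_i)$. Hence, for every $y\in Y$, the effect $h_t(y)$ explains $\theta_i$. It follows that

$$h_t(y)\in E_{g_t}\setminus A_t\subseteq B_t\cup\{z_t\}\qquad\text{for all }y\in Y. \tag{3}$$

By Step 3 for round $i$, some $y\in Y$ agrees with $x_t$ on $S$. By (2) and (3), $h_t(y)=z_t$. So $z_t$ explains $\theta_i$ and $z_t\notin A_t$. Its budget is therefore one, and the leaf of $x_t$ is the only leaf of $h_t$ labelled $z_t$.

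For each $k\in S$, Step 3 also gives a point $y^k\in Y$ that, within $S$, differs from $x_t$ exactly at $k$. Predicate $k$ is tested on the path of $x_t$, so $y^k$ does not reach the leaf of $x_t$. By (3) it reaches a leaf labelled from $B_t$. It thus leaves the path of $x_t$ at a marked node, and this can only be the node that tests $k$.

By Step 2, the points $y^k$ together reach all $w$ leaves labelled from $B_t$, so every effect of $B_t$ explains $\theta_i$. We conclude that $B_{g_t}(\theta_i)\supseteq B_t\cup\{z_t\}$. This set has total budget greater than $w$, so it is not a cell. Being nonempty, it equals $E_{g_t}$, which proves (C3).

Each of the $\binom Dw$ sets $S$ therefore accounts for at most $\tau$ regular rounds. The asymptotic formula follows because $\Phi(D-R,w)=\binom Dw+O(D^{w-1})$. □

## Appendix D. Proof of Theorem 3

### D.1. A family of invertible groups

Given any array $\lambda_g(j)\in\mathbb Z_K$, with $j\in\{1,\dots,n\}$, let $V=\{1,\dots,n\}\times\mathbb Z_K$. Give group $g$ the effects

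$$e_{g,k}(j,\rho)=\big(j,\ \rho+k-\lambda_g(j)\big),\qquad k\in\mathbb Z_K.$$

Each group is invertible. In group $g$, the transition $\theta_j=((j,0),(j,0))$ is explained by the effect with index $\lambda_g(j)$. We may choose which $K_0$ indices are disjunctive, and we make the same choice in every group.

### D.2. Part (a)

A space with no cell of width $\mu$ has $\kappa=O(D^{\mu-1})$ by Theorem 1(a). Every other space has $w=\mu$. Since $R\le NK$, the error terms in Theorems 1 and 2 are uniform over the spaces considered. It remains to show that the largest possible $\tau$ is $c$.

*Upper bounds.* In a chain, write $B_j=\{e_j\}$. The pairs $(g_j,e_j)$ are distinct, so $\tau\le NK_0$ when $K_0\ge1$.

Each $g_j$ is invertible and has at least two effects, so no transition is explained by all of them. By (C3), each transition before step $j$ is explained by exactly one effect of $g_j$, and that effect lies in $A_j$. In particular, a group $g$ used at some step $j\ge2$ has an effect $f_g$ that explains $\theta_1$, and $e_j\ne f_g$ at all such steps.

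- If $K_1=0$, each group is used at most $K_0-1$ times after the first step. So $\tau\le1+N(K_0-1)$.
- If $K_0=0$, take the last step $j\ge2$ that uses $g$. Then $z_j\notin A_j\cup\{e_j\}$, so $z_j$ differs from $f_g$ and from every $e_i$ with $g_i=g$. Each group is used at most $K_1-2$ times after the first step. So $\tau\le1+N(K_1-2)$.
- If $K_0=K_1=1$, every $A_j$ is empty, and $\tau=1$.

*Lower bounds.* We use the groups of D.1 and choose the array one step at a time. A *step $(g,k)$* uses group $g$ and a transition that has index $k$ in $g$ and index $0$ in all other groups. Every group explains every such transition, so (C1) holds.

- If $K_0,K_1\ge1$ and $K\ge3$, make index $0$ conjunctive. Take all steps $(g,k)$ with $k$ disjunctive. Let $z_j$ be another disjunctive effect if there is one, and otherwise a conjunctive effect with nonzero index.
- If $K_1=0$, take the step $(1,0)$ and then all steps $(g,k)$ with $k\ne0$. Let $z_j$ be any effect of $g_j$ other than $e_j$.
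- If $K_0=0$, take the step $(1,0)$ and then all steps $(g,k)$ with $1\le k\le K-2$. Let $z_j$ have index $K-1$.
- If $K_0=K_1=1$, take one step with the disjunctive index.

In each case, the earlier transitions have indices in $g_j$ that differ from the index of $e_j$. They also differ from the index of $z_j$ whenever $z_j$ is conjunctive. So (C3) holds, and the chain has length $c$.

### D.3. Part (b)

*Upper bound.* Theorem 1(b) gives $W=O(ND^\mu)$. It suffices to show also that

$$W(D,N)\le\Phi(D,s-1)+N-1.$$

Every hypothesized tree has depth at most $s-1$, so the indicator of $h(x)=e$ is a polynomial of degree at most $s-1$. Run the enumeration learner, and let $X$ be the set of points from earlier $\perp$ rounds. By invertibility, the surviving trees of any one group assign the same effects on $X$. They therefore assign the same effects on $cl_{s-1}(X)$.

A $\perp$ at a point of this closure thus eliminates all remaining trees of some group, which happens at most $N-1$ times. At most $\Phi(D,s-1)$ other $\perp$ rounds occur.

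*The term $N$.* In D.1 take $n=N$, with $\lambda_g(j)=1$ if $g=j\ge2$ and $\lambda_g(j)=0$ otherwise. Let the true tree be the leaf $e_{1,0}$. Present the values $(j,0)$ for $j=2,\dots,N$, with any $x$. Among these inputs, the leaf $e_{j,0}$ differs from the truth only at $(j,0)$. So $W\ge N-1$. Also $W\ge1$, because $K\ge2$.

*The term $\min\{ND^\mu,D^{s-1}\}$.* For $D<2s$ this term is bounded by a constant, so assume $D\ge2s$. Split the predicates into halves $I$ and $J$, and put $r=s-1-\mu\ge0$. Choose distinct $r$-subsets $I_1,\dots,I_n$ of $I$, where $n=\min\{N,\binom{|I|}r\}$.

Let index $0$ have budget $\mu$. The other indices then have total budget $r+1$. For $g\le n$, define a tree $T_g$ labelled by indices. It tests the predicates of $I_g$ in turn, has nonzero indices on its $r$ $0$-branches within their budgets, and ends with index $0$. One unit of budget remains for some index $z\ne0$.

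Let $\lambda_g(j)$ be the index that $T_g$ assigns to the point with support $I_j$. Form the $n$ groups of D.1, and read index $k$ in $T_g$ as the effect $e_{g,k}$.

For every $j\le n$ and every $\mu$-subset $S\subseteq J$, present the point with support $I_j\cup S$ together with the value $(j,0)$. On all these inputs, every $T_g$ leaves the value unchanged. Let $T_1$ be the true tree.

The alternative for $(j,S)$ is obtained from $T_j$ by replacing its last leaf with a path that tests the predicates of $S$. This path has index $0$ on its $\mu$ $0$-branches and index $z$ at the end, so the budgets are respected. Only the input $(j,S)$ reaches the new final leaf. The alternative thus differs from the truth on that input and on no other input of the sequence. By Lemma 1,

$$W(D,N)\ge\min\Big\{N,\binom{|I|}r\Big\}\binom{|J|}\mu=\Omega\big(\min\{ND^\mu,D^{s-1}\}\big).\qquad□$$
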